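# Variation Inequalities for Nonexpansive Self-Mappings of $L^p$, and Almost Everywhere Convergence of Nested Sunny Retractions for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider countably many nonexpansive mappings that are defined on the whole of a real space $L^p$, $1<p<\infty$, and have a common fixed point. Let $q_n$ be the image of a given point under the sunny nonexpansive retraction onto the common fixed point set of the first $n$ mappings. We prove a uniform bound for the $r$-variation of $\{q_n\}$, where $r=\max\{p,p/(p-1)\}$, and show that this exponent is optimal. For $p>2$ the sequence also converges almost everywhere and satisfies a pointwise variation inequality of Lépingle type. For every $p\le2$, almost everywhere convergence can fail. For $p\ne2$ and a nonexpansive mapping of the whole space with a fixed point, we deduce that the Browder–Reich path and Halpern's iteration with weights $1/(n+1)$ make at most polynomially many jumps of size $\varepsilon$, with a bound depending only on $p$ and on the ratio of $\varepsilon$ to the initial distance from a fixed point.

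## 1. Introduction

Let $E=L^p(\Omega,\mu)$ be a real Lebesgue space with $1<p<\infty$, and put $p'=p/(p-1)$. We write $\xi^{\langle a\rangle}=|\xi|^a\operatorname{sgn}\xi$, $Jx=x^{\langle p-1\rangle}$ and $\langle x,y\rangle=\int xy\,d\mu$. Given $u\in E$ and $K\subset E$, consider the variational inequality
$$q\in K,\qquad \langle q-u,J(w-q)\rangle\ge0,\quad\forall w\in K.\tag{1}$$
It has at most one solution, which we denote by $Q_Ku$. When $K$ is the nonempty fixed point set $F(T)$ of a nonexpansive mapping $T:E\to E$, the solution exists, and $Q_K$ is the sunny nonexpansive retraction onto $K$. For $p=2$ it is the metric projection.

Browder [1] in Hilbert spaces, and Reich [2] in uniformly smooth spaces, obtained $Q_{F(T)}u$ as the limit for $t\to0$ of the path
$$z_t=tu+(1-t)Tz_t,\qquad 0<t\le1.\tag{2}$$
Wittmann [3] and Shioji and Takahashi [4] proved the corresponding results for Halpern's iteration
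$$x_0=u,\qquad x_n=\frac{1}{n+1}u+\frac{n}{n+1}Tx_{n-1}.\tag{3}$$
For an infinite family $\{S_n\}$, Shimoji and Takahashi [5] replaced $T$ by the $W$-mappings $W_n$, whose fixed point sets are
$$F_n=F(S_1)\cap\dots\cap F(S_n).$$
Zhou, Cao and Wang [6] combined these mappings with equilibrium and variational inequality steps and with a viscosity term in Hilbert space. Such schemes involve two limiting processes. The iterates approach a fixed point set, and the sets $F_n$ shrink, so that the targets $q_n=Q_{F_n}u$ move.

Neither process has a uniform rate of convergence, since one can insert identity mappings into the family or move $T$ close to the identity. One can, however, ask how often the points move. For a family $X=\{X_t\}$ with a linearly ordered index set, let
$$V_s(X)=\sup\Big(\sum_i\|X_{t_{i+1}}-X_{t_i}\|^s\Big)^{1/s},$$
where the supremum is over finite monotone sequences of indices. Let $N_\varepsilon(X)$ be the supremum of the numbers of nonoverlapping index intervals whose endpoint values are at distance at least $\varepsilon$. We call such intervals *$\varepsilon$-jumps*.

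In Hilbert space, the Pythagorean inequality bounds the $2$-variation of $\{q_n\}$ and of (2); compare [7]. For linear $T$, the iterates (3) are ergodic averages, and Avigad and Rute [8] obtained polynomial jump bounds in $L^p$. For linear $S_n$ and $p\neq2$, Ando's description of contractive projections [9] places $\{q_n\}$ within martingale theory, where the theorems of Doob and Lépingle [10] are available. For nonlinear mappings in $L^p$, the closest quantitative results that we know are the rates of metastability of Kohlenbach and Sipoş [11] and Sipoş [12]. They cover more general spaces and domains than ours, but a rate of metastability does not in general bound the number of jumps [8].

We treat nonlinear mappings defined on all of $E$ and having a common fixed point. Put
$$r=\max\{p,p'\},\qquad m=\max\{2,p'\},\qquad \sigma=2rm+1 .$$
Theorems 10 and 11 show that the optimal variation exponent of $\{q_n\}$ is $r$, and that almost everywhere convergence is guaranteed exactly when $p>2$. No order preservation is assumed. Theorem 12 shows that, for $p\ne2$, both (2) and (3) have uniformly bounded $s$-variation for all $s>\sigma$. Their optimal exponent lies between $r$ and $\sigma$, and we do not determine it. The proofs do not cover mappings defined only on an arbitrary convex subset of $E$.

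The method uses the fact that, for $p\ne2$, fixed point sets are closed under a large class of pointwise means. This rigidity goes back to the work of Beauzamy and Maurey [13] on optimal sets and of Davis and Enflo [14] on contractive sets in $\ell_p$. We prove a quantitative version for approximate fixed points, using the majority interpolation argument of Baker and Pixley [15]. We then construct test functions for (1) that telescope along the sequence. For $p>2$ they are built from the play operator [16], whose connection with truncated variation is described in [17].

## 2. Preliminaries

The letters $C$ and $c$ denote positive constants that depend only on $p$. With $k=\max\{2,p\}$, we use the standard inequalities
$$\|x+y\|^p\le\|x\|^p+p\langle y,J(x+y)\rangle,\tag{4}$$
$$\frac{\|x\|^p+\|y\|^p}{2}-\Big\|\frac{x+y}{2}\Big\|^p\ge c\,\|x-y\|^k(\|x\|+\|y\|)^{p-k},\tag{5}$$
$$\|Jx-Jy\|_{p'}\le\begin{cases}C\|x-y\|^{p-1},&p\le2,\\ C\|x-y\|(\|x\|+\|y\|)^{p-2},&p\ge2.\end{cases}\tag{6}$$
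Taking $w=v$ in (1) and applying Hölder's inequality gives
$$\|Q_Ku-v\|\le\|u-v\|,\quad\forall v\in K.\tag{7}$$

For a nonexpansive $T:E\to E$ and $0<t\le1$, let $T_tx$ be the solution $w$ of $w=tx+(1-t)Tw$. Then $T_t$ is nonexpansive, fixes $F(T)$, and satisfies
$$\|T_tx-x\|\le t^{-1}\|Tx-x\|,\qquad (1-t)(w-Tw)=t(x-w).\tag{8}$$

**Lemma 1** (see [2, 4]). *Let $T:E\to E$ be nonexpansive with $F(T)\neq\emptyset$. Then $Q_{F(T)}u$ exists, and both (2) and (3) converge strongly to it.*

Given nonexpansive mappings $S_n:E\to E$ and numbers $0<\lambda_n\le b<1$, define
$$U_{n,n+1}=I,\qquad U_{n,j}=\lambda_jS_jU_{n,j+1}+(1-\lambda_j)I\quad(1\le j\le n),\qquad W_n=U_{n,1}.$$

**Lemma 2** (see [5, 18]). *Suppose that $\mathcal F=\bigcap_nF(S_n)\ne\emptyset$. Then $W_n$ is nonexpansive, $F(W_n)=F_n$, and $W_n$ converges pointwise to a nonexpansive mapping $W$ with $F(W)=\mathcal F$. Every convex combination of $I,S_1,\dots,S_n$ with positive weights also has fixed point set $F_n$.*

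We call $\varphi:\mathbb R^n\to\mathbb R$ a *mean* if it is nondecreasing in each variable and
$$\varphi(a\xi+b\mathbf 1)=a\varphi(\xi)+b,\quad\forall a,b\in\mathbb R .$$
A mean takes values between $\min\xi$ and $\max\xi$ and is $1$-Lipschitz for the maximum norm. Compositions and pointwise limits of means are means. We write $\operatorname{osc}\xi=\max\xi-\min\xi$.

Means act pointwise on elements of $E$. The set
$$M(y_1,\dots,y_n)=\{\varphi(y_1,\dots,y_n):\varphi\text{ is a mean}\}$$
contains every $y_j$ and is closed under means. It is compact, by the Arzelà–Ascoli theorem and dominated convergence.

For a probability vector $\pi$, the *center* $c_\pi(\xi)$ is the unique root $\zeta$ of $\sum_j\pi_j(\xi_j-\zeta)^{\langle p-1\rangle}=0$. It is a mean and depends continuously on $\pi$. Let $c_2$ and $c_3$ be the centers of two and three variables with equal weights. Then $c_2$ is the midpoint, and
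$$\kappa_0:=c_3(1,0,0)=\big(1+2^{1/(p-1)}\big)^{-1}\ne\tfrac13\quad\text{if }p\neq2.\tag{9}$$
A *formula* is a finite rooted tree whose leaves are labeled by variables and whose other nodes apply $c_2$ or $c_3$ to their children. Every formula computes a mean.

**Lemma 3.** *Let $p\ne2$ and $0<\eta\le1/2$. There is a formula $g$ in three variables, of depth at most $C\ln^2(1/\eta)$, such that $|g(\xi)-\operatorname{med}\xi|\le\eta\operatorname{osc}\xi$, where $\operatorname{med}$ is the median.*

*Proof.* Let $e_1,e_2,e_3$ be the unit vectors. Put $[g]=(g(e_1),g(e_2),g(e_3))$ and $\kappa(g)=\max_jg(e_j)$. If the entries of $\xi$ are $a_1\le a_2\le a_3$ in some order, monotonicity gives
$$a_2-\kappa(g)(a_2-a_1)\le g(\xi)\le a_2+\kappa(g)(a_3-a_2).\tag{10}$$
It therefore suffices to make $\kappa(g)\le\eta$. Note that composing formulas corresponds to applying them coordinatewise to the vectors $[g]$.

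Let $K$ be the closure of $\{[g]:g\text{ is a formula}\}$. It is compact, convex and closed under coordinatewise application of $c_3$. It contains $e_1,e_2,e_3$ and $\kappa_0\mathbf 1$, so it has interior points by (9).

Suppose that $0\notin K$. The open set $\{\theta y:0<\theta<1,\ y\in\operatorname{int}K\}$ then meets $\partial K$. Points with a unique supporting plane are dense in $\partial K$, so this set contains such a point $y_0=\theta y$. Let $\ell\neq0$ be linear with $\ell\le\ell(y_0)$ on $K$. From $\ell(y)<\theta\ell(y)$ we get $\ell(y_0)<0$, and hence $\ell(e_j)<0$ for every $j$.

The half-space $\{\ell\le0\}$ is the closure of the increasing union of the sets $t(K-y_0)$, $t>0$. It is thus closed under $c_3$. By oddness and translation, every plane $\{\ell=\text{const}\}$ is closed under $c_3$. However, $\ell=1$ at the three points $e_j/\ell(e_j)$, while $\ell=3\kappa_0\ne1$ at their center. So $0\in K$, and some formula satisfies $\kappa(g)\le1/12$.

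Now let $\kappa(g)\le\kappa\le1/12$. For $\{i,j,l\}=\{1,2,3\}$ with $j<l$, form the vectors
$$A=g(e_1,e_2,e_3),\qquad B_i=g(e_j,e_l,A),\qquad D_i=g(e_i,B_j,B_l).$$
Repeated use of (10) gives the following bounds:

- every coordinate of $A$ is at most $\kappa$;
- the $i$th coordinate of $B_i$ is at most $\kappa^2$, and the others are at most $2\kappa$;
- the $i$th coordinate of $D_i$ is at most $3\kappa$, and the others are at most $3\kappa^2$;
- every coordinate of $g(D_1,D_2,D_3)$ is at most $6\kappa^2$.

Thus we can square $6\kappa$ at the cost of multiplying the depth by four. After $n$ repetitions, $6\kappa\le2^{-2^n}$ and the depth is at most $C4^n$. $\square$

**Lemma 4.** *Let $p\ne2$, $n\ge2$ and $0<\eta\le1/2$. For every mean $\varphi$ of $n$ variables there is a formula $g$, of depth at most $Cn\ln^3(n/\eta)$, with $|g(\xi)-\varphi(\xi)|\le\eta\operatorname{osc}\xi$.*

*Proof.* Let $\xi,\zeta\in\mathbb R^n$. If $a\xi_j+b\zeta_j\le d$ for all $j$, then
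$$a\varphi(\xi)=\varphi(a\xi)\le\varphi(d\mathbf 1-b\zeta)=d-b\varphi(\zeta).$$
So $(\varphi(\xi),\varphi(\zeta))$ lies in the convex hull of the points $(\xi_j,\zeta_j)$. In other words, at any two points $\varphi$ agrees with some convex combination of the variables.

It suffices to approximate $\varphi$ within $\eta$ on $[0,1]^n$. Take an $\eta/4$-net $\Gamma$ of this cube for the maximum norm, with at most $(4/\eta)^n$ points. A set of $l\ge3$ points can be split into three parts so that each union of two parts has at most $4l/5$ points. If three functions agree with $\varphi$ on these three unions respectively, their median agrees with $\varphi$ on the whole set. By recursion, $\varphi$ agrees on $\Gamma$ with a tree of medians, of depth at most $D_0=Cn\ln(1/\eta)$, whose leaves are convex combinations.

Round the weights at the leaves to dyadic numbers. Each leaf is then approximated within $\eta/4$ by a midpoint formula of depth at most $C\ln(n/\eta)$. Replace each median by the formula of Lemma 3 with accuracy $\eta/(4D_0)$. All means are $1$-Lipschitz, so the error is at most $\eta/2$ on $\Gamma$ and at most $\eta$ on the cube. The depth is as claimed. $\square$

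**Lemma 5.** *Let $p\ne2$, $n\ge2$, $0<\eta\le1/2$, and let $T:E\to E$ be nonexpansive. For a suitable $C$, suppose that $y_1,\dots,y_n$ lie in a ball of radius $1$ and*
$$\|Ty_j-y_j\|\le\delta(n,\eta):=\exp\big(-Cn\ln^4(n/\eta)\big),\qquad 1\le j\le n.$$
*Then $\|Tq-q\|\le\eta$ for every $q\in M(y_1,\dots,y_n)$. In particular, $F(T)$ is closed under means.*

*Proof.* The pointwise oscillation of $y=(y_1,\dots,y_n)$ has norm at most $2n$. Lemma 4 gives a formula $g$ of depth $1\le D\le Cn\ln^3(n/\eta)$ with $\|g(y)-q\|\le\eta/8$. We approximate all its nodes at once by a single minimization.

Fix $0<\beta<1$. Give the weight $\beta^{-l}$ to each edge from a node at distance $l$ from the root to one of its children. For $\xi\in\mathbb R^n$, minimize the weighted sum of $|\zeta_a-\zeta_b|^p$ over the edges $(a,b)$, with the values at the leaves prescribed by $\xi$. The minimizer is unique and continuous in $\xi$. By truncation, its values lie in $[\min\xi,\max\xi]$.

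At an internal node $a$, the optimality condition gives
$$\Big|\sum_{b\text{ child of }a}(\zeta_a-\zeta_b)^{\langle p-1\rangle}\Big|\le\beta(\operatorname{osc}\xi)^{p-1}.$$
For $-1\le t'\le t\le1$ we have $t^{\langle p-1\rangle}-t'^{\langle p-1\rangle}\ge c(t-t')^{k-1}$. Hence $\zeta_a$ is within $C\beta^{1/(k-1)}\operatorname{osc}\xi$ of the center of its children. By induction, the value at the root $o$ satisfies
$$|\zeta_o-g(\xi)|\le CD\beta^{1/(k-1)}\operatorname{osc}\xi .$$

Apply this construction to $\xi=y(\omega)$, with $\beta=(c\eta/(nD))^{k-1}$. We obtain functions $\zeta_a\in E$ such that $\|\zeta_o-q\|\le\eta/4$ and $\|\zeta_a-\zeta_b\|\le2n$. They minimize the weighted sum $\mathcal E(\zeta)$ of the numbers $\|\zeta_a-\zeta_b\|^p$ among all $E$-valued labelings with the prescribed leaves.

Put $\zeta'_a=T\zeta_a$ at internal nodes and $\zeta'_a=\zeta_a$ at leaves. Let $d_e$ and $d'_e$ be the differences of $\zeta$ and $\zeta'$ along an edge $e$, and write $\delta=\delta(n,\eta)$. Nonexpansiveness gives $\|d_e'\|\le\|d_e\|+\delta$. The total weight is at most $2(3/\beta)^D$, so
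$$\mathcal E(\zeta')-\mathcal E(\zeta)\le C\delta n^{p-1}(3/\beta)^D .$$
Also $\mathcal E((\zeta+\zeta')/2)\ge\mathcal E(\zeta)$, and every weight is at least $1$. Therefore (5) yields, for every edge,
$$\|d_e-d_e'\|^k\le C\delta n^{k-1}(3/\beta)^D.$$
Summing along a path from the root to a leaf, we get
$$\|T\zeta_o-\zeta_o\|\le D\big(C\delta n^{k-1}(3/\beta)^D\big)^{1/k}\le\eta/2,$$
provided the constant in the definition of $\delta$ is large enough. Thus $\|Tq-q\|\le\eta$. The last assertion follows by rescaling and letting $\eta\to0$. $\square$

**Lemma 6.** *If $K=M(y_1,\dots,y_n)$, then $Q_Ku$ exists for every $u\in E$.*

*Proof.* By compactness, it suffices to satisfy (1) for finitely many $w_1,\dots,w_l\in K$. The map $\pi\mapsto q_\pi=c_\pi(w_1,\dots,w_l)\in K$ is continuous on the simplex, and
$$\sum_j\pi_j\langle q_\pi-u,J(w_j-q_\pi)\rangle=0.$$
So the closed sets $\{\pi:\langle q_\pi-u,J(w_j-q_\pi)\rangle\ge0\}$ satisfy the covering condition of the Knaster–Kuratowski–Mazurkiewicz lemma. They therefore have a common point. $\square$

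We call $\Psi:\mathbb R^n\to\mathbb R$ a *test function* if it is continuous, nondecreasing in each variable, and $\Psi(ad)=a^{\langle p-1\rangle}\Psi(d)$ for all real $a$.

**Lemma 7.** *Let $K\subset E$ be closed under means, $q=Q_Ku$, and $w_1,\dots,w_n\in K$. Every test function satisfies*
$$\langle q-u,\Psi(w_1-q,\dots,w_n-q)\rangle\ge0.$$

*Proof.* Put $\psi=\Psi^{\langle1/(p-1)\rangle}$. For $\theta>0$, the equation
$$\zeta=\xi_0+\theta\psi(\xi_1-\zeta,\dots,\xi_n-\zeta)$$
has a unique solution, because its right side is continuous and nonincreasing in $\zeta$. The solution is nondecreasing in every $\xi_j$ and commutes with affine changes of the real line. Hence it is a mean $\varphi_\theta(\xi_0,\dots,\xi_n)$.

Insert $w^\theta=\varphi_\theta(q,w_1,\dots,w_n)\in K$ in (1) and divide by $\theta^{p-1}$:
$$\langle q-u,\Psi(w_1-w^\theta,\dots,w_n-w^\theta)\rangle\ge0.$$
Let $G=\operatorname{osc}(q,w_1,\dots,w_n)\in E$. Then $|w^\theta-q|\le C_\Psi\theta G$, and the second factor is bounded by $C_\Psi G^{p-1}$. Let $\theta\to0$ and use dominated convergence. $\square$

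**Lemma 8.** *Let $N\ge1$. In each of the following cases there are test functions $\Psi_i=\Psi_i(\xi_{i+1}-\xi_i,\dots,\xi_N-\xi_i)$, $0\le i<N$, for which the stated inequality holds for all $\xi\in\mathbb R^{N+1}$.*

(i) *If $p>2$ and $V=V_p(\xi_0,\dots,\xi_N)$, then*
$$\sum_{i<N}\xi_i\Psi_i\le\frac{\xi_N^2V^{p-2}}{2(p-2)}-\frac{2^{1-p}V^p}{p(p-1)}.$$

(ii) *If $p<2$ and $a_0,\dots,a_{N-1}\ge0$ are given with $\sum a_i=1$, then*
$$\sum_{i<N}\xi_i\Psi_i\le c\Big(16|\xi_N|^p-\sum_{i<N}a_i^{2-p}|\xi_{i+1}-\xi_i|^p\Big).$$

*Proof.* For $\rho>0$ define
$$h_{i,\rho}(e)=\begin{cases}(|e|-\rho)_+\operatorname{sgn}e&\text{in case (i)},\\ \min\{|e|,\rho b_i\}\operatorname{sgn}e&\text{in case (ii)},\end{cases}$$
where $b_i=a_{i-1}+a_i$ and $a_{-1}=0$. Run the backward recursion
$$\zeta_N=\xi_N,\qquad e_i=\zeta_{i+1}-\xi_i,\qquad h_i=h_{i,\rho}(e_i),\qquad\zeta_i=\zeta_{i+1}-h_i,$$
and put
$$\Psi_i=\int_0^\infty h_i\,\rho^{p-3}\,d\rho.\tag{11}$$

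Each $h_{i,\rho}$ is odd, nondecreasing and $1$-Lipschitz. So $\zeta_{i+1}$ is a continuous, odd, nondecreasing function of $\xi_{i+1},\dots,\xi_N$ that commutes with translations. Consequently $h_i$ is a continuous, odd, nondecreasing function of $d=(\xi_j-\xi_i)_{j>i}$, and $|e_i|\le|d|_\infty$.

In case (i), $|h_i|\le(|d|_\infty-\rho)_+$. In case (ii), $|h_i|\le\min\{|d|_\infty,\rho\}$. In both cases (11) converges and is continuous in $d$. Multiplying $\xi$ and $\rho$ by $a>0$ multiplies $h_i$ by $a$, so $\Psi_i$ is homogeneous of degree $p-1$. It is thus a test function.

Since $\xi_i=\zeta_{i+1}-e_i$, telescoping gives
$$\sum_{i<N}\xi_ih_i=\frac{\zeta_N^2-\zeta_0^2}{2}-\sum_{i<N}\Big(e_ih_i-\frac{h_i^2}{2}\Big).\tag{12}$$

In case (i), we have $e_ih_i-h_i^2/2\ge\rho|h_i|$ and $|\zeta_i-\xi_i|\le\rho$. All $h_i$ vanish when $\rho\ge V$. Let $\Delta_l$ be the increments of $\xi$ along a partition that attains $V$. Then (12) implies
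$$\sum_{i<N}\xi_ih_i\le\frac{\xi_N^2}{2}\mathbf 1_{\{\rho<V\}}-\rho\sum_l(|\Delta_l|-2\rho)_+ .$$
Integrating against $\rho^{p-3}d\rho$ proves (i).

In case (ii), put $H(b,e)=\min\{e^2,\rho b|e|\}$, so that $e_ih_i-h_i^2/2\ge H(b_i,e_i)/2$. Since $|\zeta_N-\zeta_0|\le2\rho$, the first term on the right of (12) is at most $H(2,\xi_N)$. With $e_N=0$ we have $|\xi_{i+1}-\xi_i|\le|e_i|+|e_{i+1}|$, and hence
$$\sum_{i<N}\xi_ih_i\le H(2,\xi_N)-\frac14\sum_{i<N}H\Big(a_i,\frac{\xi_{i+1}-\xi_i}{2}\Big).$$
Now (ii) follows from
$$\int_0^\infty H(b,e)\rho^{p-3}d\rho=\frac{b^{2-p}|e|^p}{(p-1)(2-p)}.\qquad\square$$

**Lemma 9.** *Let $p\ne2$. Suppose that $K_0\supset\dots\supset K_N$ are subsets of $E$ closed under means and that the points $q_i=Q_{K_i}u$ exist. Then*
$$\Big(\sum_{i<N}\|q_{i+1}-q_i\|^r\Big)^{1/r}\le C\|q_N-u\|.\tag{13}$$
*If $p>2$, the function $V(\omega)=V_p(q_0(\omega),\dots,q_N(\omega))$ satisfies $\|V\|\le C\|q_N-u\|$.*

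*Proof.* Apply Lemma 8 to $\xi_i=q_i(\omega)-u(\omega)$ and integrate over $\Omega$. Since $q_j\in K_i$ for $j\ge i$, Lemma 7 shows that the integral of the left side is nonnegative.

For $p>2$, Hölder's inequality gives $\|V\|^p\le C\|q_N-u\|^2\|V\|^{p-2}$. This proves the bound for $V$, which implies (13).

For $p<2$, let $A=\sum_i\|q_{i+1}-q_i\|^{p'}$, which we may assume positive. Choose $a_i=\|q_{i+1}-q_i\|^{p'}/A$. Because $(2-p)p'+p=p'$, we obtain $A^{p-1}\le16\|q_N-u\|^p$, which is (13). $\square$

## 3. The Main Results

**Theorem 10.** *Let $1<p<\infty$, and let $S_n:E\to E$ be nonexpansive with $\mathcal F=\bigcap_nF(S_n)\ne\emptyset$. Let $u\in E$, $v\in\mathcal F$ and $\|u-v\|\le R$. Put $q_0=u$ and $q_n=Q_{F_n}u$.*

(i) *We have $V_r(\{q_n\})\le CR$, and $q_n\to Q_{\mathcal F}u$ in norm. In particular, $N_\varepsilon(\{q_n\})\le C(R/\varepsilon)^r$.*

(ii) *If $p>2$, then*
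$$\int_\Omega\ \sup_{n_0<n_1<\cdots}\sum_j|q_{n_{j+1}}(\omega)-q_{n_j}(\omega)|^p\,d\mu(\omega)\le CR^p.\tag{14}$$
*Consequently $\|\sup_n|q_n-u|\|\le CR$, and $q_n\to Q_{\mathcal F}u$ almost everywhere.*

*Proof.* The points $q_n$ exist by Lemmas 1 and 2, and $\|q_n-u\|\le2R$ by (7).

*Step 1. The variation bounds.* For $p\ne2$, the sets $F_0=E\supset F_1\supset\cdots$ are closed under means by Lemma 5. Applying Lemma 9 to finite subsequences gives the bound in (i). For $p>2$, its second assertion and monotone convergence give (14). For $p=2$, sum the inequalities
$$\|q_j-q_i\|^2\le\|q_j-u\|^2-\|q_i-u\|^2\qquad(i<j),$$
which follow from (1).

*Step 2. The limit.* A sequence of finite variation is Cauchy. The limit of $\{q_n\}$ lies in every $F_n$ and satisfies (1) on $\mathcal F$, so it is $Q_{\mathcal F}u$. For $p>2$, inequality (14) gives the maximal estimate and shows that $\{q_n(\omega)\}$ is Cauchy for almost every $\omega$. $\square$

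**Theorem 11.** *For every $1<p<\infty$ there are a finite measure space and data as in Theorem 10 with $V_s(\{q_n\})=\infty$ for all $1\le s<r$. For every $1<p\le2$ there are such data for which $\{q_n(\omega)\}$ diverges on a set of positive measure.*

*Proof.* Put $\kappa_n=c/(n\ln^2(n+1))$, where $c>0$ is small.

*Step 1. The case $p\ge2$.* Take disjoint intervals $A_n\subset[0,1]$ and a function $u$ with $\|u\mathbf 1_{A_n}\|^p=\kappa_n$. Let $S_nx=x-x\mathbf 1_{A_n}$. Then $q_n=u-\sum_{j\le n}u\mathbf 1_{A_j}$, and $\sum_n\|q_n-q_{n-1}\|^s=\sum_n\kappa_n^{s/p}=\infty$ for $s<p$.

For $p=2$, Menshov [19] constructed an orthonormal system $\{\phi_n\}$ on $[0,1]$ and square summable coefficients $\gamma_n$ such that $\sum\gamma_n\phi_n$ diverges almost everywhere. Let $u$ be the sum of this series in $L^2$, and let $S_nx=x-\langle x,\phi_n\rangle\phi_n$. Then $q_n=u-\sum_{j\le n}\gamma_j\phi_j$ diverges almost everywhere.

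*Step 2. The mappings for $p<2$.* Let $\Omega$ consist of a circle of length $1$ and an atom $*$ of mass $1$. Define
$$b_1=1,\qquad b_{n+1}=b_n+\kappa_n,\qquad a_n=b_n\kappa_n^{p-1}.$$
For small $c$ we have $a_n\le1/2$. Let $A_1,A_2,\dots$ be consecutive half-open arcs of lengths $a_1,a_2,\dots$.

On $\mathbb R^2$ with the norm $(|\xi|^p+a_n|\zeta|^p)^{1/p}$, consider
$$P_n(\xi,\zeta)=(\xi,\zeta)+\frac{(b_{n+1}-\xi-\kappa_n\zeta)_+}{b_{n+1}}\,(b_n,1).$$
This continuous map is the identity on one half-plane. On the other, its linear part is the projection onto the span of $(\kappa_n,-1)$ along $(b_n,1)$. The norming functional of $(\kappa_n,-1)$ is proportional to $\kappa_n^{p-1}\xi-a_n\zeta$, which vanishes at $(b_n,1)$. So the projection has norm one, and $P_n$ is nonexpansive.

Define $S_nx$ as follows. At $\omega\in A_n$, it is the second component of $P_n(x(*),x(\omega))$. At $*$, it is the average over $A_n$ of the first component. Elsewhere it equals $x$. By Jensen's inequality $S_n$ is nonexpansive, and
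$$F(S_n)=\{x:\ x(*)+\kappa_nx(\omega)\ge b_{n+1}\text{ for almost every }\omega\in A_n\}.$$
The function $(\lim b_n)\mathbf 1_{\{*\}}$ is a common fixed point.

*Step 3. The retractions.* Take $u=0$. We claim that
$$q_n=b_n\mathbf 1_{\{*\}}+\mathbf 1_{A_n}.$$
This function belongs to $F_n$. For $w\in F(S_n)$,
$$\langle q_n,J(w-q_n)\rangle=\frac{b_n}{a_n}\int_{A_n}\Big[(w(*)-b_n)^{\langle p-1\rangle}+\big(\kappa_n(w(\omega)-1)\big)^{\langle p-1\rangle}\Big]d\mu\ge0,$$
because the two arguments in the integrand have a nonnegative sum. This proves the claim.

Consecutive arcs are disjoint, so $\|q_{n+1}-q_n\|^s\ge\kappa_n^{s/p'}$. These numbers are not summable for $s<p'$. Since $p<2$, we also have $\sum a_n=\infty$. At every point of the circle, $q_n$ therefore takes each of the values $0$ and $1$ infinitely often. $\square$

**Theorem 12.** *Let $1<p<\infty$ with $p\ne2$, and let $T:E\to E$ be nonexpansive. Let $v\in F(T)$ and $\|u-v\|\le R$. If $X$ is the path (2) or the sequence (3), then*
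$$N_\varepsilon(X)\le C(R/\varepsilon)^\sigma\ln^5(2R/\varepsilon),\qquad0<\varepsilon\le R,\tag{15}$$
*where $\sigma=4p+1$ for $p>2$ and $\sigma=2(p')^2+1$ for $p<2$. Consequently $V_s(X)\le C_{p,s}R$ for every $s>\sigma$. In both cases there are examples with $V_s(X)=\infty$ for all $1\le s<r$.*

*Proof.* Rescale so that $R=1$, and let $B$ be the closed unit ball about $v$. It is invariant under $T$ and every $T_t$. Write $X_t=z_t$ for the path and $X_{1/(n+1)}=x_n$ for the iteration. All these points lie in $B$. In what follows, subscripts of $X$ range over the appropriate index set.

*Step 1. Each jump takes a definite amount of logarithmic time.* We show that, for $0<\theta\le1$,
$$t'\le t\le(1+\theta)t'\quad\Longrightarrow\quad\|X_t-X_{t'}\|\le4\theta\ln(1+1/\theta).\tag{16}$$
For the path, subtracting two instances of (2) gives $t\|z_t-z_{t'}\|\le2(t-t')$, which suffices.

For the iteration, fix $l\ge1$ and let $d_n=\|x_{n+l}-x_n\|$. Subtracting two instances of (3) gives
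$$(n+1)d_n\le nd_{n-1}+\frac{2l}{n+l+1},\qquad d_0\le\frac{2l}{l+1}.$$
Summation yields, with $\theta=l/(n+1)$,
$$\|x_{n+l}-x_n\|\le2\theta\ln(1+1/\theta)\le2\sqrt\theta.\tag{17}$$
Since $\theta\ln(1+1/\theta)$ is increasing, (16) follows.

*Step 2. Late points are almost fixed by earlier resolvents.* We show that
$$\|X_t-T_\tau X_t\|\le C(t/\tau)^{1/(2p)},\qquad t\le\tau\le1/2.\tag{18}$$
For the path, this follows from (8) and $\|z_t-Tz_t\|\le2t$.

For the iteration, put $t=1/(n+1)$, $w=T_\tau x_n$, $\rho_j=\|x_j-w\|$ and $\tau'=\tau/(1-\tau)$. Let $l=\lceil1/\tau\rceil$ and $\theta=lt\le\min\{1,2t/\tau\}$. By (8),
$$x_j-w=(Tx_{j-1}-Tw)+\frac{u-Tx_{j-1}}{j+1}-\tau'(x_n-w).$$
For $n<j\le n+l$, inequality (17) gives $\|x_j-x_n\|\le2\sqrt\theta$. Hence $|\rho_j^p-\rho_n^p|\le C\sqrt\theta$ and $\langle x_n-w,J(x_j-w)\rangle\ge\rho_n^p-C\sqrt\theta$. By (4),
$$\rho_j^p\le\rho_{j-1}^p+Ct-p\tau'(\rho_n^p-C\sqrt\theta).$$
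Sum over these $l$ indices. Since $l\tau'\ge1$, we obtain $\rho_n^p\le C\sqrt\theta$, which proves (18).

*Step 3. A distant approximate fixed point violates the variational inequality.* Suppose that
$$w\in B,\qquad\|w-Tw\|\le\varepsilon t/4,\qquad\|X_t-w\|\ge\varepsilon .$$
We find an index $t^*\le32\varepsilon^{-4}t$ such that $y=X_{t^*}$ satisfies
$$\|y-w\|\ge\varepsilon,\qquad\langle u-w,J(y-w)\rangle\ge\tfrac12\|y-w\|^p.\tag{19}$$

For the path, take $t^*=t$ and put $\rho=\|z_t-w\|$. Nonexpansiveness gives
$$t\langle u-z_t,J(z_t-w)\rangle=(1-t)\langle z_t-Tz_t,J(z_t-w)\rangle\ge-\|w-Tw\|\rho^{p-1}\ge-t\rho^p/4.$$
Dividing by $t$ and adding $\rho^p$ gives (19).

For the iteration, let $t=1/(n+1)$, $\alpha_j=1/(j+1)$ and $\rho_j=\|x_j-w\|$. The second inequality in (19) holds for $y=x_0=u$. Let $l\le n$ be the last index for which it holds. For $l<j\le n$, pairing (3) with $J(x_j-w)$ gives
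$$\rho_j\le\tfrac12\alpha_j\rho_j+(1-\alpha_j)(\rho_{j-1}+\|w-Tw\|).$$
If $\rho_j\ge\varepsilon$, it follows that
$$\rho_{j-1}\ge\Big(1+\frac{\alpha_j}{4}\Big)\rho_j\ge\Big(\frac{j+2}{j+1}\Big)^{1/4}\rho_j.$$
Backward induction yields $2\ge\rho_l\ge\varepsilon((n+2)/(l+2))^{1/4}$. So $t^*=1/(l+1)$ has the required properties.

*Step 4. Such a violation forces a retraction to move.* Suppose that $y,w\in B$ satisfy (19), and that $q\in B$ satisfies $\langle u-q,J(y-q)\rangle\le0$. Put $\rho=\|y-w\|$ and $\gamma=\|q-w\|$. Then
$$\tfrac12\rho^p\le\gamma\rho^{p-1}+2\|J(y-w)-J(y-q)\|_{p'}.$$
If $\gamma<\rho/4$, then (6) gives $\rho^p\le C\gamma\rho^{p-2}$ for $p>2$, and $\rho^p\le C\gamma^{p-1}$ for $p<2$. In every case,
$$\|q-w\|\ge c\varepsilon^m.\tag{20}$$

*Step 5. Selection of well separated jumps.* Fix $0<\varepsilon\le1$. We will apply Steps 3 and 4 with $\varepsilon/2$ in place of $\varepsilon$. Choose $\eta=c\varepsilon^m\le\varepsilon/8$ so that the resulting lower bound in (20) is at least $2\eta$. Choose an integer $N\le C\varepsilon^{-rm}$ such that $N^{1/r}\eta$ exceeds the constant in (13).

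By (18) and the formula for $\delta$ in Lemma 5, there is $1\le L\le CN\ln^4(2/\varepsilon)$ such that, for $\tau\le1/2$,
$$t\le1024\,\varepsilon^{-4}e^{-L}\tau\quad\Longrightarrow\quad\|X_t-T_\tau X_t\|\le\delta(N+1,\eta).\tag{21}$$
By (16), every $\varepsilon$-jump with endpoints $t>t'$ satisfies $\ln(t/t')\ge\theta_0:=c\varepsilon/\ln(2/\varepsilon)$.

Suppose that $N_\varepsilon(X)\ge N(\lceil L/\theta_0\rceil+1)$. We can then select $N$ jumps with endpoints $t_i>t_i'$ such that
$$t_{i+1}\le e^{-L}t_i',\qquad1\le i<N.$$

*Step 6. Construction of nested sets.* Put $K_{N+1}=\{v\}$ and $q_{N+1}=v$. For $i=N,\dots,1$ we construct points $y_i=X_{t_i^*}$ with $t_i^*\le512\varepsilon^{-4}t_i$, and set
$$K_i=M(y_i,\dots,y_N,v),\qquad q_i=Q_{K_i}u.$$
The points $q_i$ exist by Lemma 6 and lie in $B$ by (7).

Assume that $K_{i+1}$ has been constructed, and put $\tau=t_i'/2$. By (21), the mapping $T_\tau$ moves each generator of $K_{i+1}$ by at most $\delta(N+1,\eta)$. Apply Lemma 5 to $T_\tau$, repeating the generator $v$ if necessary. Together with (8), it shows that $w=T_\tau q_{i+1}\in B$ satisfies
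$$\|w-q_{i+1}\|\le\eta,\qquad\|w-Tw\|\le2\tau\eta\le\varepsilon t_i'/8.$$
One of $X_{t_i}$ and $X_{t_i'}$ is at distance at least $\varepsilon/2$ from $w$. Step 3 supplies $y_i$. Since $y_i\in K_i$, Step 4 applies to $q_i$ and gives $\|q_i-w\|\ge2\eta$. Therefore
$$\|q_i-q_{i+1}\|\ge\eta,\qquad1\le i\le N.$$

The sets $K_i$ decrease and are closed under means, and $\|q_{N+1}-u\|\le1$. This contradicts Lemma 9 and the choice of $N$. Hence
$$N_\varepsilon(X)<N(\lceil L/\theta_0\rceil+1)\le C\varepsilon^{-2rm-1}\ln^5(2/\varepsilon),$$
which is (15). Grouping increments by size gives
$$V_s(X)^s\le\sum_{j\ge0}2^{(1-j)s}N_{2^{-j}}(X)\le C_{p,s}\qquad(s>\sigma).$$

*Step 7. The lower bound.* Take $S_n$, $u$ and $q_n$ from Theorem 11. For $0<\delta_n<2^{-n}$, put
$$T^{(l)}=I-\sum_{n\le l}\delta_n(I-S_n),\qquad T=\lim_{l\to\infty}T^{(l)}.$$
These mappings are nonexpansive and fix $\mathcal F$. Once $\delta_1,\dots,\delta_l$ are chosen, Lemmas 1 and 2 give an index $t_l<t_{l-1}$ at which the path, respectively the iteration, of $T^{(l)}$ is within $2^{-l}$ of $q_l$.

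Replacing $T^{(l)}$ by $T$ changes this point by at most $2Rt_l^{-1}\sum_{n>l}\delta_n$. Choose the later $\delta_n$ so small that this is at most $2^{-l}$. Then $\sum_l\|X_{t_l}-q_l\|<\infty$, and so $V_s(X)=\infty$ for $1\le s<r$. $\square$

The bound extends to the $W$-mapping iteration for an infinite family.

**Corollary 13.** *Under the assumptions of Theorem 10, let $p\ne2$ and $0<\lambda_n\le b<1$. The sequence*
$$x_0=u,\qquad x_n=\frac{1}{n+1}u+\frac n{n+1}W_nx_{n-1}$$
*converges to $Q_{\mathcal F}u$ and satisfies $V_s(\{x_n\})\le C_{p,s,b}R$ for every $s>\sigma$.*

*Proof.* Nonexpansiveness gives $\|W_{n+1}x-W_nx\|\le2b^{n+1}\|x-v\|$. Let $\tilde x_n$ be the iteration (3) for $T=W$, and put $d_n=\|x_n-\tilde x_n\|$. Then
$$(n+1)d_n\le nd_{n-1}+\frac{2Rnb^{n+1}}{1-b}.$$
So $d_n\le C_bR/(n+1)$, and the $s$-variation of $\{x_n-\tilde x_n\}$ is at most $2(\sum_nd_n^s)^{1/s}\le C_{s,b}R$. The result follows from Theorem 12 and Lemmas 1 and 2. $\square$

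Suzuki's reduction of viscosity methods to a fixed anchor, made quantitative by Kohlenbach and Pinto [20], gives a quasi-polynomial bound for the viscosity path.

**Corollary 14.** *Let $p\ne2$, let $T:E\to E$ be nonexpansive with $v\in F(T)$, and let $f:E\to E$ be a contraction with constant $h\in(0,1)$. Suppose that $\|f(v)-v\|\le(1-h)R$. The path $z_t=tf(z_t)+(1-t)Tz_t$ satisfies*
$$N_\varepsilon(\{z_t\})\le\exp\big(C_{p,h}\ln^2(2R/\varepsilon)\big),\qquad0<\varepsilon\le R.$$

*Proof.* The ball of radius $R$ about $v$ is invariant under $f$ and $T_t$, and it contains $z_t=T_tf(z_t)$. Put $\varepsilon'=(1-h)\varepsilon/8$. Given an anchor in this ball, start a new step whenever its path (2) has moved by $\varepsilon'$. By Theorem 12, this approximates the path within $\varepsilon'$ by a step function with values in the ball and at most $P=C(R/\varepsilon')^{\sigma+1}$ pieces.

Start from $y^0_t=v$. On each piece of $y^j$, approximate $T_tf(y^j_t)$ in this way to obtain $y^{j+1}$. Then $y^j$ has at most $P^j$ pieces, and
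$$\|y^j_t-z_t\|\le h^jR+\varepsilon/8.$$
For $j=\lceil\ln(8R/\varepsilon)/\ln(1/h)\rceil$, the error is at most $\varepsilon/4$. The endpoints of every $\varepsilon$-jump of $\{z_t\}$ then lie in different pieces, so there are at most $P^j$ jumps. $\square$

**Remark 15.** The upper bounds also hold for self-mappings of any nonexpansive retract of $E$, such as the positive cone or an order interval, when the anchor lies in that set. It suffices to compose each mapping with the retraction.
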